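\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\newcommand{\calL}{\mathcal L}
\newcommand{\calP}{\mathcal P}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\scp}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lmo}{\mathtt{lmo}}
\newcommand{\prox}{\mathtt{prox}}
\newcommand{\gap}{\mathtt{gap}}
\newcommand{\FW}{\mathtt{FW}}
\newcommand{\FWstep}{\mathtt{FWstep}}
\newcommand{\Fweak}{\mathfrak F_{\mathtt{weak}}}
\newcommand{\Fstrong}{\mathfrak F_{\mathtt{strong}}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}~~}

\title{\Large\bf A short analysis of one-sided Frank-Wolfe algorithms}
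\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit saddle problems $\min_x\max_y \scp{Kx}{y}+f_\calP(x)-h^*(y)$ whose primal
variable ranges over a polytope with a linear minimization oracle. For quadratic $f$ and
a linearly constrained dual variable, Kolmogorov and Pock proved that $O(n\log n)$
Frank-Wolfe steps give accuracy $O(1/n^2)$ on the dual objective and, for problems with
constraints $Ax=b$, on the primal objective and the infeasibility. We give a short
self-contained proof of this theorem for the same algorithm. All three rates come from
one telescoping sum. The proof uses no theory of inexact proximal maps, no recursive
error estimate and no polyhedral error bound. It also removes the coercivity assumption
and permits less accurate inner solves. The $O(1/n)$ theorem for general $f$ and $h^*$
is obtained with the same tools.
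\end{abstract}

\section{Introduction}

This paper is concerned with the saddle problem
\begin{equation}\label{eq:saddle}
\min_{x\in\calX}\max_{y\in\calY}\ \calL(x,y):=\scp{Kx}{y}+f_\calP(x)-h^*(y),
\end{equation}
where $K:\calX\to\calY$ is a linear map between Euclidean spaces. The setting is that of
Kolmogorov and Pock~\cite{KP}:
\begin{itemize}
\item $f_\calP=f+\delta_\calP$, where $f$ is convex, $\nabla f$ is $L_f$-Lipschitz, and
$\delta_\calP$ is the indicator function of a polytope $\calP$ of diameter $D$. An
oracle $\lmo(a)$ returns a minimizer of $\scp{a}{\cdot}$ over $\calP$.
\item $h^*$ is proper, convex and lower semicontinuous. We can compute
$\prox_{\sigma h^*}(\bar y)$, the minimizer of $h^*(y)+\frac1{2\sigma}\norm{y-\bar y}^2$.
\end{itemize}
Taking $K=A$ and $h^*(y)=\scp{b}{y}$ gives the Lagrangian of
$\min\{f_\calP(x)\mid Ax=b\}$:
\begin{equation}\label{eq:Axb}
\calL(x,y)=f_\calP(x)+\scp{y}{Ax-b}.
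\end{equation}

\myparagraph{Primal and dual problems}
Let $F(x)=\sup_y\calL(x,y)$ and $H(y)=\min_x\calL(x,y)$. The function $H$ is concave.
As in~\cite{KP}, a saddle point $(x^\star,y^\star)$ is assumed to exist. Its value
$\calL^\star=F(x^\star)=H(y^\star)$ satisfies
\begin{equation}\label{eq:sandwich}
H(y)\le\calL(x^\star,y)\le\calL^\star\le\calL(x,y^\star)
\qquad\forall x\in\calP,\ y\in\dom h^*.
\end{equation}
In case~\eqref{eq:Axb} this forces $Ax^\star=b$ and $\calL^\star=f(x^\star)$.

\myparagraph{Contributions}
We reprove the two complexity theorems of~\cite{KP} without changing the algorithms or
their outputs. Both algorithms solve their $k$-th subproblem to accuracy
$\varepsilon_k=\Theta(k^{-\alpha})$ by a linearly convergent Frank-Wolfe method, and take
$O(n\log n)$ Frank-Wolfe steps in $n$ iterations.
\begin{itemize}
\item Theorem~\ref{th:main} contains the main result, the $O(1/n^2)$ bound
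of~\cite[Theorem~12]{KP}. It holds for $\alpha>3$ instead of $\alpha>4$, and it does not
require $-H$ to be coercive.
\item Theorem~\ref{th:general} contains the $O(1/n)$ bound of~\cite[Theorem~14]{KP}. It
holds for $\alpha>1$ instead of $\alpha>2$.
\end{itemize}
The original proof of the main result treats the dual iterate $y_k$ as an approximate
proximal point of $H$. This forgets that $y_k$ is computed \emph{exactly} from the primal
iterate $x_k$, and that $\calL(x_k,\cdot)$ is affine on its domain. Much of the subsequent
work compensates for the loss. We keep both facts, with the following effect.

\begin{center}\small
\begin{tabular}{@{}p{0.15\textwidth}p{0.44\textwidth}p{0.33\textwidth}@{}}
\toprule
Task & In~\cite{KP} & Here\\
\midrule
Subproblems & Moreau envelopes (Lemmas 9 and 10)
& the explicit quadratic~\eqref{eq:explicit}\\[3pt]
One iteration & three lemmas on inexact proximal points (Appendix~B.1)
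& an affine function is evaluated at a convex combination, eq.~\eqref{eq:step}\\[3pt]
Sum of errors & a recursive estimate from~\cite{Schmidt,AD} (Appendix~B.2)
& the errors are added\\[3pt]
Infeasibility & an optimized test multiplier, an error bound proved by induction on pairs
of faces, and a quadratic inequality (Appendix~C)
& the identity~\eqref{eq:residual}\\[3pt]
Uniform inner rate & coercivity, compactness, and continuity of the rate in its parameters
& all subproblems have the same parameters, eq.~\eqref{eq:square}\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Motivating example}

The application in~\cite{KP} is MAP inference on a grid, relaxed by splitting the grid
into horizontal and vertical chains. The two chains through a node each hold a copy of the
indicator vector of its label, and the multipliers of the two copies must sum to zero. So
$f$ is linear and $h^*$ is the indicator of a subspace. The coordinates of each copy sum to
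one on $\calP$. Hence $H$ does not change if we raise all multipliers of one copy by a
constant and lower those of the other by the same constant. In this formulation $-H$ is
not coercive, but Theorem~\ref{th:main} applies as it stands.

\subsection{Related work}

We know of no other proof of the main theorem than the one in~\cite{KP}. From that paper
we take the algorithms, the averages and the model of linear convergence. The case $w=0$ of
our Lemma~\ref{lem:gap} corresponds to its Lemma~8. Our Proposition~\ref{prop:count}
follows its Proposition~2, together with a gap estimate of Lacoste-Julien and
Jaggi~\cite{LJ}. Both are proved below.

The devices used in the outer analysis also have precedents. The auxiliary sequence $u_k$
and the weights $t_k^2$ are standard in accelerated methods~\cite{Guler,BT}, and primal
averaging appears in Tseng~\cite{Tseng}. Salzo and Villa~\cite{SV} showed that errors of
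$\varepsilon$-subgradient type behave better under acceleration than errors in the proximal
objective. Our threshold $\alpha>3$ is the one known for dual values under such errors.
Burns and Liang~\cite{BL} also read inexact augmented Lagrangian steps as
$\varepsilon$-subgradient steps on the dual.

Closest to our argument are the analyses of augmented Lagrangian methods that use the
Frank-Wolfe gap as a stopping test, by Devolder, Glineur and Nesterov~\cite{DGN}, Nedelcu,
Necoara and Tran-Dinh~\cite{NNT}, and Liu, Liu and Ma~\cite{LLM}. In particular, \cite{NNT}
bounds the averaged residual by the displacement of the multiplier, which is the idea
behind~\eqref{eq:residual}; see also~\cite{NPG}. These papers first construct upper and
lower models of the \emph{augmented} dual function, and then analyze an inexact gradient or
fast gradient method for it. We need neither stage, and we bound $H$ itself.

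For the general problem we use the metric of He and Yuan~\cite{HY} in the manner of
Chambolle and Pock~\cite{CP}. Inexact versions are due to Rasch and Chambolle~\cite{RC},
and Prakhya and Wang~\cite{PW} use the link between their $\varepsilon$-subgradient errors
and the Frank-Wolfe gap. We claim no new idea for this part, and include it so that both
theorems have complete proofs.

\subsection{Notation and organization of the paper}

We write $g^\downarrow(x)=g(x)-\min_\calP g$. Constants in $O(\cdot)$ may depend on the
problem, the parameters of the algorithm and the starting point. In any inner product
space,
\begin{equation}\label{eq:tele}
\sum_{k=1}^n\scp{z_k-z_{k-1}}{z_k-z}\ \ge\ \tfrac12\norm{z_n-z}^2-\tfrac12\norm{z_0-z}^2,
\end{equation}
since the $k$-th term equals
$\frac12(\norm{z_k-z}^2-\norm{z_{k-1}-z}^2+\norm{z_k-z_{k-1}}^2)$.

Section~\ref{sec:FW} treats the inner loop. Section~\ref{sec:first} proves the main
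theorem, and Section~\ref{sec:second} handles the general problem.

\section{Frank-Wolfe algorithms}\label{sec:FW}

Let $g$ be convex with a Lipschitz gradient. A Frank-Wolfe method is modeled by a procedure
$\FWstep(x;g)$ that maps $x\in\calP$ to some $x'\in\calP$ with $g(x')\le g(x)$. Any
internal state, such as an active set, is passed along with $x$. Two classes of objectives
are used. Each member comes with a parameter vector $\Theta$, read off from the form in
which it is written.
\begin{itemize}
\item $\Fstrong$: $g$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $\mu>0$.
Here $\Theta=(\mu,L)$.
\item $\Fweak$: $g(x)=\phi(Ex)+\scp{c}{x}$, where $E$ is linear and $\phi$ is
$\mu$-strongly convex with an $L$-Lipschitz gradient, $\mu>0$. Here $\Theta=(\mu,L,E,c)$.
\end{itemize}
Following~\cite{KP}, $\FWstep$ has a \emph{linear convergence rate} on a class if its
steps can be labeled good or bad so that:
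\begin{itemize}
\item[(i)] a good step satisfies $g^\downarrow(x')\le\theta\, g^\downarrow(x)$, where
$\theta=\theta(\Theta)\in(0,1)$;
\item[(ii)] at any moment of a run, during which $g$ may change within the class, the step
counts obey $N_{\rm bad}\le R_0+R_1N_{\rm good}$ for some constants $R_0,R_1$.
\end{itemize}
This property is a hypothesis of the theorems, both in~\cite{KP} and here. The definition
in~\cite{KP} also asks that $\theta(\cdot)$ be continuous, which we do not use.

The \emph{Frank-Wolfe gap} $\gap(x;g)=\max_{s\in\calP}\scp{\nabla g(x)}{x-s}$ costs one
call to $\lmo$. It serves as the stopping test of the inner loop.

\begin{algorithm}[H]
\DontPrintSemicolon
\Repeat{$\gap(x;g)\le\varepsilon$}{$x\leftarrow\FWstep(x;g)$\;}
\Return $x$\;
\caption{The inner loop $\FW_\varepsilon(x;g)$.}
\end{algorithm}

\medskip
We need to know what the test certifies and how long it takes to pass it.

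\begin{lemma}\label{lem:gap}
Let $\hat x\in\calP$ and $\hat y\in\dom h^*$. If $\gap(\hat x;g)\le\varepsilon$ and
$\nabla g(\hat x)=\nabla f(\hat x)+K^*\hat y-w$, then
\[
\calL(\hat x,\hat y)-\calL(x,\hat y)\le\varepsilon+\scp{w}{\hat x-x}\qquad\forall x\in\calP.
\]
\end{lemma}
\begin{proof}
By convexity of $f$, the left side is at most
$\scp{\nabla f(\hat x)+K^*\hat y}{\hat x-x}=\scp{\nabla g(\hat x)+w}{\hat x-x}$.
\end{proof}

\begin{proposition}\label{prop:count}
Let $\FWstep$ have a linear convergence rate on one of the two classes. Let $x_0\in\calP$
and $x_k=\FW_{\varepsilon_k}(x_{k-1};g_k)$, with $g_k$ in that class and $\varepsilon_k>0$.\\
(a) Every call terminates.\\
(b) If all $g_k$ have the same $\Theta$, the vectors $\nabla g_k(x_{k-1})$ are bounded, and
$1/\varepsilon_k$ is bounded by a polynomial in $k$, then the first $n$ calls take
$O(n\log n)$ steps in total.
\end{proposition}
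\begin{proof}
Fix $k$. Let $\theta$ be the factor in (i) for $g_k$, and let $L'$ be the Lipschitz constant
of $\nabla g_k$ given by $\Theta$, namely $L$ or $L\norm{E}^2$. Put $\kappa=1+L'D^2/2$ and
$\lambda=\min\{1,\varepsilon_k/\kappa\}$. For $x\in\calP$ and $s=\lmo(\nabla g_k(x))$,
\[
g_k^\downarrow(x)\ \ge\ g_k(x)-g_k(x+\lambda(s-x))\ \ge\ \lambda\,\gap(x;g_k)-\lambda^2L'D^2/2.
\]
So $g_k^\downarrow(x)\le\lambda^2$ implies $\gap(x;g_k)\le\kappa\lambda\le\varepsilon_k$.
By convexity, $g_k^\downarrow(x_{k-1})\le D\norm{\nabla g_k(x_{k-1})}$. The number of good
steps in call $k$ is therefore at most the least $j\ge1$ with
$\theta^jD\norm{\nabla g_k(x_{k-1})}\le\lambda^2$. This number is finite. In case (b) it is
$O(\log(k+1))$, because $\theta$ and $\kappa$ do not depend on $k$. The calls form a single
run, so (ii) gives both claims.
\end{proof}

\section{First method: dual proximal point algorithm}\label{sec:first}

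In this section we assume that
\begin{equation}\label{eq:quad}
f(x)=\tfrac12\scp{Qx}{x}+\scp{q}{x}+\text{const},\qquad h^*(y)=\scp{b}{y}+\delta_S(y),
\end{equation}
where $Q$ is symmetric positive semidefinite and $S\subseteq\calY$ is a nonempty affine
subspace. This covers both cases of~\cite[Theorem~12]{KP}: $b=0$ gives a linear constraint
on $y$, and $S=\calY$ gives~\eqref{eq:Axb}.

The algorithm uses numbers $t_k\ge1$ with $t_1=1$ and
$\rho_k:=t_{k-1}^2-t_k^2+t_k\ge0$ for $k\ge2$. The theorem in~\cite{KP} is stated for two
choices, both with $t_k=\Theta(k)$, and both qualify. Nesterov's sequence has $\rho_k=0$.
The sequence $t_k=(k+a-1)/a$ with $a\ge2$ has $t_k^2-t_{k-1}^2=(t_k+t_{k-1})/a\le t_k$.

\begin{algorithm}[H]
\DontPrintSemicolon
take $\gamma>0$, $x_0\in\calP$ and $\bar y_0=y_0\in\calY$\;
\For{$k=1,2,\ldots$}{
let $g_k(x)=f(x)+\max_y\big[\scp{Kx}{y}-h^*(y)-\frac1{2\gamma}\norm{y-\bar y_{k-1}}^2\big]$\;
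$x_k=\FW_{\varepsilon_k}(x_{k-1};g_k)$\;
$y_k=\prox_{\gamma h^*}(\bar y_{k-1}+\gamma Kx_k)$, the maximizer above for $x=x_k$\;
$\bar y_k=y_k+\frac{t_k-1}{t_{k+1}}(y_k-y_{k-1})$\;
}
\caption{The accelerated dual method of~\cite[Section~3.1]{KP}.}\label{alg:PPA}
\end{algorithm}

\medskip
Its outputs are
\[
x_n^e=\frac1{T_n}\sum_{k=1}^nt_kx_k,\qquad
y_n^e=\frac1{T_n}\Big(t_n^2y_n+\sum_{k=2}^n\rho_ky_{k-1}\Big),\qquad
\text{where }\ T_n=\sum_{k=1}^nt_k=t_n^2+\sum_{k=2}^n\rho_k.
\]

\myparagraph{Reduction to~\eqref{eq:Axb}}
Suppose $S\ne\calY$. Since $t_1=1$, the point $y_0$ enters only through
$\norm{y-y_0}^2$ for $y\in S$. Projecting $y_0$ onto $S$ changes this by a constant, so we
may assume $S=y_0+V$ for a linear subspace $V$. With $\Pi$ the orthogonal projection onto
$V$,
\[
\calL(x,y_0+v)=\big[f_\calP(x)+\scp{y_0}{Kx-b}\big]+\scp{v}{\Pi Kx-\Pi b}\qquad\forall v\in V.
\]
This is a problem~\eqref{eq:Axb} with dual space $V$, a convex quadratic objective and the
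same dual values. The updates and the average $y_n^e$ commute with the translation
$y=y_0+v$.

From now on we thus assume~\eqref{eq:Axb}. The maximization in Algorithm~\ref{alg:PPA} is
then explicit:
\begin{equation}\label{eq:explicit}
g_k(x)=f(x)+\scp{\bar y_{k-1}}{Ax-b}+\tfrac\gamma2\norm{Ax-b}^2,\qquad
y_k=\bar y_{k-1}+\gamma(Ax_k-b).
\end{equation}

\myparagraph{The main estimate}
Let $u_0=y_0$ and $u_k=t_ky_k-(t_k-1)y_{k-1}$. The definition of $\bar y_{k-1}$ can be
rewritten as $u_{k-1}=t_k\bar y_{k-1}-(t_k-1)y_{k-1}$, also for $k=1$. Subtracting the two
expressions gives
\begin{equation}\label{eq:residual}
u_k-u_{k-1}=\gamma t_k(Ax_k-b),\qquad\text{and hence}\qquad u_n-y_0=\gamma T_n(Ax_n^e-b).
\end{equation}

\begin{theorem}\label{th:energy}
Let $C_n=\big(\norm{y_0-y^\star}^2+2\gamma\sum_{k=1}^nt_k^2\varepsilon_k\big)^{1/2}$. For
every $n\ge1$,
\begin{equation}\label{eq:energy}
T_n\big[\calL(x_n^e,y^\star)-H(y_n^e)\big]+\frac1{2\gamma}\norm{u_n-y^\star}^2
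\ \le\ \frac{C_n^2}{2\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
By~\eqref{eq:explicit}, $\nabla g_k(x_k)=\nabla f(x_k)+A^*y_k$. So Lemma~\ref{lem:gap} with
$w=0$ gives $H(y_k)+\varepsilon_k\ge\calL(x_k,y_k)$. The function $\calL(x_k,\cdot)$ is
affine and $t_ky_k=(t_k-1)y_{k-1}+u_k$. Therefore
\begin{equation}\label{eq:step}
\begin{aligned}
t_k^2\big[H(y_k)+\varepsilon_k\big]
&\ge(t_k^2-t_k)\,\calL(x_k,y_{k-1})+t_k\,\calL(x_k,u_k)\\
&\ge(t_k^2-t_k)\,H(y_{k-1})+t_k\,\calL(x_k,y^\star)
+\tfrac1\gamma\scp{u_k-u_{k-1}}{u_k-y^\star},
\end{aligned}
\end{equation}
where the second line uses $\calL(x_k,\cdot)\ge H$ and~\eqref{eq:residual}. Summing over
$k\le n$ and applying~\eqref{eq:tele}, we get
\[
t_n^2H(y_n)+\sum_{k=2}^n\rho_kH(y_{k-1})\ \ge\
\sum_{k=1}^nt_k\calL(x_k,y^\star)+\frac{\norm{u_n-y^\star}^2-C_n^2}{2\gamma}.
\]
By concavity the left side is at most $T_nH(y_n^e)$. By convexity the sum on the right is
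at least $T_n\calL(x_n^e,y^\star)$.
\end{proof}

\begin{corollary}\label{cor:rates}
For every $n\ge1$ we have $\norm{y_n-y^\star}\le C_n$ and
\[
H(y^\star)-H(y_n^e)\le\frac{C_n^2}{2\gamma T_n},\qquad
\norm{Ax_n^e-b}\le\frac{2C_n}{\gamma T_n},\qquad
|f(x_n^e)-f(x^\star)|\le\frac{C_n^2+4C_n\norm{y^\star}}{2\gamma T_n}.
\]
\end{corollary}
\begin{proof}
The bracket in~\eqref{eq:energy} is the sum of $\calL(x_n^e,y^\star)-\calL^\star$ and
$\calL^\star-H(y_n^e)$, which are nonnegative by~\eqref{eq:sandwich}. So each is at most
$C_n^2/(2\gamma T_n)$, and $\norm{u_n-y^\star}\le C_n$. This gives the first displayed
bound. The second follows from~\eqref{eq:residual} and $\norm{u_n-y_0}\le2C_n$. The third
then follows from
\[
f(x_n^e)-f(x^\star)=\big[\calL(x_n^e,y^\star)-\calL^\star\big]-\scp{y^\star}{Ax_n^e-b}.
\]
Finally, $y_n$ is a convex combination of $y_{n-1}$ and $u_n$, and $C_n$ is nondecreasing.
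Hence $\norm{y_n-y^\star}\le C_n$ by induction.
\end{proof}

\subsection{Overall complexity}

Counting the inner steps now completes the proof of the main theorem.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:quad}, and let $\FWstep$ have a linear convergence rate on $\Fweak$. Let
$t_k=\Theta(k)$ and $\varepsilon_k=\Theta(k^{-\alpha})$ with $\alpha>3$. Then $n$
iterations of Algorithm~\ref{alg:PPA} use $O(n\log n)$ calls to $\FWstep$, and
\[
H(y^\star)-H(y_n^e)=O(1/n^2).
\]
If the problem has the form~\eqref{eq:Axb}, then also
\[
|f_\calP(x_n^e)-f_\calP(x^\star)|=O(1/n^2),\qquad\norm{Ax_n^e-b}=O(1/n^2).
\]
\end{theorem}
\begin{proof}
By the reduction it suffices to treat~\eqref{eq:Axb}. Up to an additive constant,
\eqref{eq:explicit} reads
\begin{equation}\label{eq:square}
g_k(x)=\tfrac12\norm{Ex+d_k}^2+\scp{q}{x},\qquad
E=\begin{pmatrix}Q^{1/2}\\ \sqrt\gamma\,A\end{pmatrix},\quad
d_k=\begin{pmatrix}0\\ (\bar y_{k-1}-\gamma b)/\sqrt\gamma\end{pmatrix}.
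\end{equation}
The shift $d_k$ and the constant are absorbed into $\phi$. So every $g_k$ lies in $\Fweak$
with the same parameter vector $\Theta=(1,1,E,q)$. By Proposition~\ref{prop:count}(a) all
iterates are defined.

Since $\alpha>3$, the sequence $C_n$ is bounded, while $T_n=\Theta(n^2)$.
Corollary~\ref{cor:rates} gives the three rates and shows that the $y_k$ are bounded. Then
so are $\bar y_{k-1}=y_k-\gamma(Ax_k-b)$, $d_k$ and $\nabla g_k(x_{k-1})$.
Proposition~\ref{prop:count}(b) gives the number of calls.
\end{proof}

\begin{remark}
Because the $d_k$ are bounded, the proof also works if the factor $\theta$ depends on $d_k$,
provided it stays away from $1$ on bounded sets. This accommodates the constants of Beck
and Shtern~\cite[Lemma~2.5]{BS} for the away-step method, which involve
$\max_{x\in\calP}\norm{\nabla\phi(Ex)}$ in addition to $\Theta$ and $\calP$.
\end{remark}

\section{Second method: primal-dual proximal algorithm}\label{sec:second}

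We now drop assumption~\eqref{eq:quad}. For the general problem~\eqref{eq:saddle},
Kolmogorov and Pock use the following method, with outputs
$x_n^e=\frac1n\sum_{k=1}^nx_k$ and $y_n^e=\frac1n\sum_{k=1}^ny_k$.

\begin{algorithm}[H]
\DontPrintSemicolon
take $\sigma,\tau>0$ with $\sigma\tau\norm{K}^2<1$, $x_{-1}=x_0\in\calP$ and $y_0\in\calY$\;
\For{$k=1,2,\ldots$}{
$y_k=\prox_{\sigma h^*}\big(y_{k-1}+\sigma K(2x_{k-1}-x_{k-2})\big)$\;
let $g_k(x)=f(x)+\frac1{2\tau}\norm{x-x_{k-1}+\tau K^*y_k}^2$\;
$x_k=\FW_{\varepsilon_k}(x_{k-1};g_k)$\;
}
\caption{The primal-dual method of~\cite[Section~4]{KP}.}\label{alg:PD}
\end{algorithm}

\medskip
Put $z_k=(x_k,y_{k+1})$ and $\scp{z}{z'}_M=\scp{Mz}{z'}$, where
\[
M=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}.
\]
The condition $\sigma\tau\norm{K}^2<1$ makes $M$ positive definite.

\begin{lemma}\label{lem:PD}
For every $n\ge0$ and $z=(x,y)\in\calP\times\dom h^*$,
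\begin{equation}\label{eq:PD}
\sum_{k=1}^n\big[\calL(x_k,y)-\calL(x,y_{k+1})\big]+\tfrac12\norm{z_n-z}_M^2
\ \le\ \tfrac12\norm{z_0-z}_M^2+\sum_{k=1}^n\varepsilon_k.
\end{equation}
\end{lemma}
\begin{proof}
Let $(w,w')=M(z_{k-1}-z_k)$. The definitions of $g_k$ and $y_{k+1}$ give
\[
\nabla g_k(x_k)=\nabla f(x_k)+K^*y_{k+1}-w,\qquad Kx_k+w'\in\partial h^*(y_{k+1}).
\]
By Lemma~\ref{lem:gap} and the subgradient inequality, respectively,
\begin{align*}
\calL(x_k,y_{k+1})-\calL(x,y_{k+1})&\le\varepsilon_k+\scp{w}{x_k-x},\\
\calL(x_k,y)-\calL(x_k,y_{k+1})&\le\scp{w'}{y_{k+1}-y}.
\end{align*}
The right sides add up to $\varepsilon_k-\scp{z_k-z_{k-1}}{z_k-z}_M$. Now sum over $k$ and
apply~\eqref{eq:tele}.
\end{proof}

\begin{theorem}\label{th:general}
Let $\FWstep$ have a linear convergence rate on $\Fstrong$, and let
$\varepsilon_k=\Theta(k^{-\alpha})$ with $\alpha>1$. Then $n$ iterations of
Algorithm~\ref{alg:PD} use $O(n\log n)$ calls to $\FWstep$, and
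$H(y^\star)-H(y_n^e)=O(1/n)$. If $\dom h^*$ is bounded, then also
$F(x_n^e)-F(x^\star)=O(1/n)$.
\end{theorem}
\begin{proof}
Every $g_k$ lies in $\Fstrong$ with $\Theta=(\tau^{-1},L_f+\tau^{-1})$, so all iterates are
defined. The right side of~\eqref{eq:PD} is bounded uniformly over $n$ and over $z$ in any
bounded set. We combine~\eqref{eq:PD} with~\eqref{eq:sandwich} for three choices of $z$.

For $z=(x^\star,y^\star)$ all brackets are nonnegative, so the $z_n$ are bounded. Hence the
vectors $\nabla g_k(x_{k-1})=\nabla f(x_{k-1})+K^*y_k$ are bounded, and
Proposition~\ref{prop:count}(b) gives the number of calls.

For $z=(x,y^\star)$, with $n-1$ in place of $n$, we get
$\sum_{k=2}^n[\calL^\star-\calL(x,y_k)]\le O(1)$ uniformly in $x\in\calP$. The missing term
$k=1$ is at most $\calL^\star-H(y_1)<\infty$. By concavity,
$n[\calL^\star-\calL(x,y_n^e)]\le O(1)$. Maximizing over $x\in\calP$ gives the dual rate.

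For $z=(x^\star,y)$, convexity gives $n[\calL(x_n^e,y)-\calL^\star]\le O(1)$, uniformly in
$y\in\dom h^*$ if this set is bounded. Taking the supremum over $y$ gives the primal rate.
\end{proof}

\section{Conclusion}

The $O(1/n^2)$ theorem of Kolmogorov and Pock follows from three elementary facts. The
stopping test bounds $\calL(x_k,y_k)-H(y_k)$. The auxiliary sequence of the accelerated
method is a running sum of constraint residuals. The subproblems differ only by a shift
inside a fixed square. The polyhedral structure of $\calP$ matters only through the assumed
linear convergence of the inner method, and coercivity is not needed.

\end{document}
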